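\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\newcommand{\code}{\textsf{CODE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wtheta}{\widehat{\theta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Regret Analysis of Constrained Optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukherjee, Zhu, and Kveton showed that their bandit algorithm \code\ has $\widetilde O(d\sqrt n)$ regret in linear bandits with changing action sets. We give a self-contained proof of about one page, which never establishes that the confidence ellipsoid contains the model parameter. The key idea is to measure regret at the nearest point of the ellipsoid and to pay for the distance to that point. The algorithm's own objective controls the first quantity, and one Gaussian integral controls the mean of the second. No good event, tail bound, or stopping time is needed. The conclusion is also stronger: it bounds the expected regret at every horizon and for every confidence parameter $\delta\in(0,1]$, with no additive $n\delta$ term.
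\end{abstract}

\section{Introduction}

In a \emph{linear bandit}, a learner repeatedly picks a vector in $\R^d$ and earns a noisy linear function of it. \citet{mzk} asked for a learner whose exploration is also easy to interpret. Their algorithm, \code, discards the actions that look clearly sub-optimal and takes the most informative one that remains. Their main result (Theorem~2 there) is that its regret over $n$ rounds is $\widetilde O(d\sqrt n)$, even when the action set changes.

We look for the simplest complete proof of this result. Two observations guide us:
\begin{itemize}
\item The existing proof imports most of its work. A time-uniform confidence theorem \citep{aps} provides a good event. On that event, regret is bounded by confidence widths, and the elliptical potential lemma \citep[Lemma~19.4]{ls} sums the widths.
\item A good event is a poor fit for a theorem about expected regret. Proving that it is likely takes a maximal inequality, and its failure still costs order $n\delta$. The argument is therefore vacuous in expectation for a fixed $\delta$.
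\end{itemize}

Our contributions are the following:
\begin{itemize}
\item We prove the theorem from two short lemmas, each about a single round. One holds on every sample path, and the other bounds one expectation. Their proofs use only the spectral theorem, the Gaussian integral, and basic properties of expectation.
\item We remove the time-uniform confidence theorem, the passage through confidence widths, and the conversion from high probability to expectation. The new step is a one-line eigenvalue inequality, \eqref{eq:eig} below. It shows that the expected distance from the model parameter to the ellipsoid in round $t$ is $O(\sqrt{d/t})$.
\item We obtain an explicit bound for all $\delta\in(0,1]$ and all regularizers $\lambda>0$. In particular, \code\ does not need to know the horizon.
\end{itemize}

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:code} recalls \code, records two consequences of its definition, and reviews earlier work. Section~\ref{sec:karmed} illustrates the idea in $K$-armed bandits and can be skipped. Section~\ref{sec:linear} proves the main theorem, and Section~\ref{sec:conc} concludes.

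\section{Problem Formulation}
\label{sec:model}

We write $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$. In round $t$, the learner sees a finite nonempty set $\cA_t\subset\R^d$, which may depend on the past. It takes $A_t\in\cA_t$ and observes $Y_t=\ip{A_t}{\theta_*}+\eta_t$. All actions have norm at most $L>0$, and the unknown parameter satisfies $\|\theta_*\|\le S$.

Let $\cF_t$ be the history up to and including the choice of $A_t$. The noise is conditionally $1$-sub-Gaussian, that is, $\E[e^{u\eta_t}\mid\cF_t]\le e^{u^2/2}$ for all $u\in\R$. Conditioning one round at a time gives, for any bounded $\cF_s$-measurable scalars $u_s$,
\begin{equation}
\label{eq:mgf}
\E\exp\Big(\sum_{s<t}\big(u_s\eta_s-u_s^2/2\big)\Big)\le1 .
\end{equation}
With $A_t^*\in\argmax_{a\in\cA_t}\ip{a}{\theta_*}$, the regret is
\[
R_n=\E\sum_{t=1}^n r_t,\qquad r_t=\ip{A_t^*-A_t}{\theta_*}\in[0,2LS].
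\]

\section{Constrained Optimal Design without a Good Event}
\label{sec:code}

Let $V_t=\lambda I+\sum_{s<t}A_sA_s^\top$. Given a compact confidence set $\cC_t$, \code\ takes
\[
A_t\in\argmax_{a\in\tA_t}\,\log\det(V_t+aa^\top),\qquad
\tA_t=\Big\{a\in\cA_t:\ \max_{\theta\in\cC_t}\ip{a}{\theta}\ge\max_{a'\in\cA_t}\min_{\theta\in\cC_t}\ip{a'}{\theta}\Big\}.
\]
Actions in $\tA_t$ are called \emph{plausible}. We need one fact about the constraint and one about the objective. Neither requires $\theta_*\in\cC_t$.

\medskip
\textbf{(1) The Constraint:} Take any $\theta\in\cC_t$, and let $b$ maximize $\ip{\cdot}{\theta}$ over $\cA_t$. Then $b$ is plausible, as $\theta$ itself shows. Because $A_t$ is plausible, some $\theta^+,\theta^-\in\cC_t$ satisfy $\ip{A_t}{\theta^+}\ge\ip{b}{\theta^-}$. Hence
\begin{equation}
\label{eq:chords}
\ip{A_t^*-A_t}{\theta}\le\ip{b-A_t}{\theta}\le\ip{b}{\theta-\theta^-}+\ip{A_t}{\theta^+-\theta}.
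\end{equation}

\textbf{(2) The Objective:} For $\lambda>0$, define the \emph{gain} $g_t=\log(\det V_{t+1}/\det V_t)\ge0$. For every plausible $a$ and every $x\ne0$,
\begin{equation}
\label{eq:gain}
e^{g_t}\ge\frac{\det(V_t+aa^\top)}{\det V_t}\ge1+\frac{\ip{a}{x}^2}{\|x\|_{V_t}^2}.
\end{equation}
The first inequality is the choice of $A_t$. For the second, all eigenvalues of $V_t^{-1/2}(V_t+aa^\top)V_t^{-1/2}$ are at least $1$. Their product is thus at least the largest one, which is at least the Rayleigh quotient at $V_t^{1/2}x$.

\subsection{Related Regret Analyses}

The closest work is \citet{mzk}, and we know of no later proof of their theorem. Inequality \eqref{eq:chords} is their per-round decomposition, with an arbitrary point of $\cC_t$ in place of $\theta_*$. The second inequality in \eqref{eq:gain} is a case of Lemma~12 of \citet{aps}. Comparing squared regret with the gain is the information-ratio idea of \citet{rvr}, in the frequentist form of \citet{kk}. We keep the telescoping of log-determinants that underlies the elliptical potential lemma \citep{dhk,aps}.

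Our Gaussian integral is the method of mixtures \citep{rs,dkl,aps}. Integrating over the parameter, which avoids separating noise from bias, is also known \citep{nr,flynn,kkmm}, and we claim no novelty for \eqref{eq:moment}. These works give the shortest proofs of the confidence theorem that we know. Inserting them into the analysis of \code\ leaves its structure intact: one still applies Ville's maximal inequality, bounds and sums widths on a good event, and tunes $\delta$ to pay for the complement. We go from the integral directly to the expected regret.

Paying for the expected size of a confidence failure goes back at least to \citet{ab}. \citet{lwcz} do so for a layered linear bandit algorithm, using chaining, a partition of the actions by width, and tail integration. \citet{byajc} study LinUCB with invalid confidence sets, under assumptions on the action set. We have not seen the distance bound of Lemma~\ref{lem:dist} elsewhere.

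\section{$K$-Armed Bandits: A Warm-Up}
\label{sec:karmed}

Here the actions are the standard basis of $\R^K$. Action $a$ has gap $\Delta(a)$ and has been taken $T_t(a)$ times before round $t$. After taking each action once, \code\ takes a least-taken plausible action. The set $\cC_t$ is the box centered at the empirical means with half-widths $c_t(a)=\sqrt{2\log(1/\delta)/T_t(a)}$.

\subsection{Regret Analysis}

\begin{theorem}
\label{thm:karmed}
For $n\ge K\ge2$ and $\delta=n^{-3}$, \code\ has
$R_n\le8+\sum_{a:\Delta(a)>0}\big(\Delta(a)+384\log n/\Delta(a)\big)$.
\end{theorem}

This is the $O(K\log n/\Delta_{\min})$ rate in Theorem~1 of \citet{mzk}. We include it to show how a distance replaces the good event.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:karmed}:}
The first $K$ rounds cost $\sum_a\Delta(a)$. For $t>K$, let $\varepsilon_t$ be the sup-norm distance from $\theta_*$ to $\cC_t$. Apply \eqref{eq:chords} at a nearest point. Since $c_t(b)\le c_t(A_t)$,
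\[
\Delta(A_t)\le4c_t(A_t)+2\varepsilon_t .
\]
So either $\Delta(A_t)\le8c_t(A_t)$ or $\Delta(A_t)\le4\varepsilon_t$. A sub-optimal action $a$ is taken in at most $128\log(1/\delta)/\Delta(a)^2$ rounds of the first kind.

To bound $\E\varepsilon_t$, fix an action $a$, an integer $1\le k\le n$, and a sign $\sigma$. Put $c=\sqrt{2\log(1/\delta)/k}$, so that $kc\ge1$. Let $W_{a,k,\sigma}$ be the exponential in \eqref{eq:mgf} with $u_s=\sigma c\,\mathbf 1\{A_s=a\}$. If $\varepsilon_t>0$, choose the action $a$ attaining it, $k=T_t(a)$, and the sign $\sigma$ of its estimation error. Then $W_{a,k,\sigma}=e^{kc\varepsilon_t}/\delta\ge\varepsilon_t/\delta$. Thus $\varepsilon_t\le\delta\sum_{a,k,\sigma}W_{a,k,\sigma}$ always, and $\E\varepsilon_t\le2Kn\delta$. Rounds of the second kind cost at most $8Kn^2\delta\le8$ in expectation. \hfill$\blacksquare$

\section{Linear Bandits}
\label{sec:linear}

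Now let $\lambda>0$. \code\ computes the minimizer $\wtheta_t$ of $\ell_t(\theta)=\sum_{s<t}(Y_s-\ip{A_s}{\theta})^2+\lambda\|\theta\|^2$ and uses the ellipsoid $\cC_t=\{\theta:\|\theta-\wtheta_t\|_{V_t}^2\le\beta_t\}$. The radius of \citet{mzk} is\footnote{We follow their appendix. Their main text misprints the division by $\delta$ as a product.}
\begin{equation}
\label{eq:radius}
\sqrt{\beta_t}=\sqrt{d\log\big((1+tL^2/\lambda)/\delta\big)}+\sqrt\lambda\,S .
\end{equation}
Throughout, we write
\[
\kappa_t=\lambda+tL^2/d,\qquad \gamma_t=d\log(\kappa_t/\lambda),
\]
and note that $\tr V_t\le\tr V_{t+1}\le d\kappa_t$.

\subsection{Regret Analysis}

\begin{theorem}
\label{thm:linear}
Let $(\beta_t)$ be any deterministic nondecreasing sequence with $\beta_t\ge\lambda S^2+\gamma_t$. Then, for every $n$, the regret of \code\ satisfies
\[
R_n\le\Big(2+\sqrt{16\beta_n+4L^2S^2}\Big)\sqrt{n\gamma_n}.
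\]
\end{theorem}

The radius \eqref{eq:radius} qualifies for every $\delta\in(0,1]$. For fixed $L$, $S$, and $\lambda$, it gives
\[
R_n=O\big(d\sqrt{n\log(n)\log(n/\delta)}\big)=\widetilde O(d\sqrt n),
\]
which is Theorem~2 of \citet{mzk}. Appendix~\ref{app} treats the explicit and high-probability forms in their appendix.

\medskip\noindent
\textbf{Proof of Theorem~\ref{thm:linear}:}
Let $D_t=\min_{\theta\in\cC_t}\|\theta_*-\theta\|$. We first charge the regret of a round to the gain and to $D_t$.

\begin{lemma}\textbf{(Regret, Gain, and Distance)}
\label{lem:round}
On every sample path, $r_t\le\sqrt{(16\beta_t+4L^2S^2)\,g_t}+2LD_t$.
\end{lemma}

\begin{proof}
Let $m=r_t-2LD_t$. We may assume $m>0$, so $0<m\le2LS$. If $\theta\in\cC_t$ is nearest to $\theta_*$, then $m\le\ip{A_t^*-A_t}{\theta}$. So one of the last two terms in \eqref{eq:chords} is at least $m/2$. That term is $\ip{a}{x}$, where $a$ is plausible and $x$ is a difference of two points of $\cC_t$, whence $\|x\|_{V_t}^2\le4\beta_t$. By \eqref{eq:gain} and $\log(1+z)\ge z/(1+z)$,
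\[
g_t\ge\log\Big(1+\frac{m^2}{16\beta_t}\Big)\ge\frac{m^2}{16\beta_t+m^2}\ge\frac{m^2}{16\beta_t+4L^2S^2}.\qedhere
\]
\end{proof}

Next we show that $D_t$ is small on average. The reason is that the ellipsoid can miss by much only if the normalized error is very large or $V_t$ has a small eigenvalue. The Gaussian integral penalizes both.

\begin{lemma}\textbf{(Expected Distance)}
\label{lem:dist}
For every $t$, $\E D_t\le1/\sqrt{\kappa_t}$.
\end{lemma}

\begin{proof}
Let $Z_t=\|\theta_*-\wtheta_t\|_{V_t}$. Fix $\theta\in\R^d$ and put $u_s=\ip{A_s}{\theta-\theta_*}$. Expanding the quadratic $\ell_t$ around its minimizer, and then using its definition, gives
\[
Z_t^2-\|\theta-\wtheta_t\|_{V_t}^2=\ell_t(\theta_*)-\ell_t(\theta)=\sum_{s<t}(2u_s\eta_s-u_s^2)+\lambda\|\theta_*\|^2-\lambda\|\theta\|^2 .
\]
By \eqref{eq:mgf}, therefore, $\E\,e^{(Z_t^2-\|\theta-\wtheta_t\|_{V_t}^2)/2}\le e^{\lambda(S^2-\|\theta\|^2)/2}$. Integrate both sides over $\theta$, using Tonelli's theorem and $\int e^{-\|x\|_M^2/2}\,dx=(2\pi)^{d/2}(\det M)^{-1/2}$:
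\begin{equation}
\label{eq:moment}
\E\Big[e^{Z_t^2/2}\det(V_t/\lambda)^{-1/2}\Big]\le e^{\lambda S^2/2}.
\end{equation}

Suppose $D_t>0$. The segment from $\wtheta_t$ to $\theta_*$ leaves $\cC_t$ at a point $\theta_*-y$, where $\|y\|\ge D_t$ and $\|y\|_{V_t}^2=(Z_t-\sqrt{\beta_t})^2\le Z_t^2-\beta_t$. Let $v_1\le\dots\le v_d$ be the eigenvalues of $V_t/\kappa_t$. Then
\begin{equation}
\label{eq:eig}
\kappa_tD_t^2\det(V_t/\kappa_t)=(\kappa_tv_1D_t^2)\,v_2\cdots v_d
\overset{(a)}{\le}e^{\kappa_tv_1D_t^2+v_2+\dots+v_d-d}
\overset{(b)}{\le}e^{Z_t^2-\beta_t}.
\end{equation}
Step (a) applies $z\le e^{z-1}$ to each of the $d$ factors. Step (b) uses $\sum_iv_i\le d$ and $\kappa_tv_1D_t^2\le\|y\|_{V_t}^2$. The resulting inequality is trivially true when $D_t=0$.

Since $\det(V_t/\kappa_t)=e^{-\gamma_t}\det(V_t/\lambda)$ and $\beta_t\ge\lambda S^2+\gamma_t$, taking square roots gives
\[
\sqrt{\kappa_t}\,D_t\le e^{(Z_t^2-\lambda S^2)/2}\det(V_t/\lambda)^{-1/2}.
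\]
The right side has mean at most $1$ by \eqref{eq:moment}.
\end{proof}

It remains to add up the rounds. By the AM--GM inequality for the eigenvalues of $V_{n+1}$, and by comparison with an integral,
\[
\sum_{t=1}^ng_t=\log\det(V_{n+1}/\lambda)\le\gamma_n,\qquad
\sum_{t=1}^n\frac{L^2}{\kappa_t}\le\int_0^n\frac{L^2\,\mathrm{d}s}{\lambda+sL^2/d}=\gamma_n .
\]
The two lemmas and the Cauchy--Schwarz inequality now give
\[
R_n\le\sqrt{16\beta_n+4L^2S^2}\;\E\sum_{t=1}^n\sqrt{g_t}+2\sum_{t=1}^n\frac{L}{\sqrt{\kappa_t}}
\le\Big(\sqrt{16\beta_n+4L^2S^2}+2\Big)\sqrt{n\gamma_n}.\tag*{$\blacksquare$}
\]

\section{Conclusions and Future Work}
\label{sec:conc}

The regret bound of \code\ does not depend on a coverage guarantee. It is enough that the ellipsoid is close to the model parameter on average, and this follows from a fixed-time calculation. The resulting proof is shorter, and it frees $\delta$ from the horizon. Lemma~\ref{lem:dist} does not use the rule that selects the actions, so it is available for other algorithms too. We leave open whether it has an equally short analogue in generalized linear models and linear MDPs.

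\appendix
\section{Appendix}
\label{app}

The proofs above do not use this appendix. It relates Theorem~\ref{thm:linear} to two other forms of the bound in \citet{mzk}.

\subsection{Explicit Constants}

Their proof reaches $8\sqrt{\beta_nn\log\det V_n}$ with high probability, through a lemma that assumes $\lambda\ge L^2$. Under that assumption $L^2S^2\le\beta_n$. If also $\beta_n\ge1$, Theorem~\ref{thm:linear} gives
\begin{equation}
\label{eq:clean}
R_n\le(2+\sqrt{20})\sqrt{\beta_nn\gamma_n}\le6.5\sqrt{\beta_nn\gamma_n}.
\end{equation}
Their last step substitutes a radius in which $\log(1/\delta)$ has coefficient $2$, whereas in \eqref{eq:radius} it has coefficient $d$. The restated bound is
\[
4(2+L)\sqrt{(1+LS)\,nd\log(\lambda+nL/d)}\,\Big(\sqrt\lambda\,S+\sqrt{2\log(1/\delta)+d\log(1+nL/(\lambda d))}\Big).
\]
We recover it when \code\ uses the corresponding radius $\sqrt{\beta_t}=\sqrt\lambda\,S+\sqrt{2\log(1/\delta)+\gamma_t}$, which Theorem~\ref{thm:linear} also allows. Let $\delta\le1/2$ and $\lambda\ge\max\{1,L^2\}$; for $\lambda<1$, the first logarithm above can be negative. Then $L^2/\lambda\le L$, so $\gamma_n\le d\log(\lambda+nL/d)$. Bernoulli's inequality gives $\gamma_n\le\max\{1,L\}\,d\log(1+nL/(\lambda d))$. Insert the first estimate for the factor $\gamma_n$ in \eqref{eq:clean} and the second inside $\beta_n$. The bound follows because $6.5\sqrt{\max\{1,L\}}\le4(2+L)$.

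\subsection{High-Probability Bound}

The standard stopping argument can be added to obtain a time-uniform statement. Suppose $\beta_t\ge\lambda S^2+\gamma_t+2\log(1/p)$ for some $p\in(0,1)$. Let
\[
M_t=e^{(Z_t^2-\lambda S^2)/2}\det(V_t/\lambda)^{-1/2},
\]
and let $\tau$ be the first round with $D_t>0$. If $\tau<\infty$, then $Z_\tau^2>\beta_\tau$ and $\det(V_\tau/\lambda)\le e^{\gamma_\tau}$, so $M_\tau>1/p$.

Inequality \eqref{eq:moment} holds for any bounded $\cF_s$-measurable actions. Apply it to $A_s\mathbf 1\{s<\tau\}$. Zero actions change neither $V_t$ nor $\wtheta_t$, so $\E M_{\min\{t,\tau\}}\le1$. Hence $\mathbb P(\tau\le t)\le p$ for every $t$. By Lemma~\ref{lem:round}, with probability at least $1-p$,
\[
\sum_{t=1}^nr_t\le\sqrt{(16\beta_n+4L^2S^2)\,n\gamma_n}\qquad\text{for all }n .
\]

The radius of the previous subsection allows $p=\delta$. The radius \eqref{eq:radius} allows $p=\delta^{d/2}$, which is at most $\delta$ for $d\ge2$. For $d=1$, the radius \eqref{eq:radius} does not have coverage $1-\delta$ in general. To see this, take $L=\lambda=1$, $S=0$, the single action $1$, and standard Gaussian noise. Then $Z_3^2=(\eta_1+\eta_2)^2/3$ exceeds $\beta_3=\log(4/\delta)$ with probability $\delta^{3/4+o(1)}$ as $\delta\to0$. Theorem~\ref{thm:linear} does not use coverage and holds for $d=1$ as stated.

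\section{Table of Notations}

\begin{center}
\begin{tabular}{|l|l|}
\hline
\textbf{Notation} & \textbf{Meaning}\\\hline
$V_t$, $\wtheta_t$ & Regularized design matrix and least-squares estimate\\\hline
$\cC_t$, $\beta_t$ & Confidence set and its squared radius\\\hline
$\tA_t$ & Plausible actions\\\hline
$g_t$ & Gain, $\log(\det V_{t+1}/\det V_t)$\\\hline
$D_t$ & Euclidean distance from $\theta_*$ to $\cC_t$\\\hline
$Z_t$ & Normalized error, $\|\theta_*-\wtheta_t\|_{V_t}$\\\hline
$\kappa_t$, $\gamma_t$ & $\lambda+tL^2/d$ and $d\log(\kappa_t/\lambda)$\\\hline
\end{tabular}
\end{center}

\end{document}
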